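\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Robustness in the generalized chordal metric]
{A short proof that strong stabilizability is robust in the generalized
chordal metric}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sasane showed that strong stabilizability is robust in a generalized chordal
metric, for scalar plants having coprime factorizations over a full subring of
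a commutative semisimple Banach algebra. We prove his theorem in a few lines,
without Partington's estimate for the chordal distance and without case
distinctions. Under the same hypotheses, the proof improves the constant $1/3$
to $1/\sqrt{5}$, and an example shows that this is best possible.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a short proof of a theorem of Amol Sasane
(Proposition~\ref{prop_sasane} below), according to which a stable controller
that stabilizes a given plant also stabilizes every coprime factorizable plant
close to it in the chordal metric. We write the nominal plant in terms of its
closed loop, and then evaluate the definition of the metric at one point.

Let $R$ be an integral domain, whose elements represent the stable transfer
functions, and let $\mF(R)$ be its field of fractions. A controller
$\bc\in\mF(R)$ {\em stabilizes} a plant $\bp\in\mF(R)$ if $1-\bp\bc\neq0$ and
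$$
H(\bp,\bc):=\frac{1}{1-\bp\bc}
\begin{bmatrix}\bp&\bp\bc\\ \bp\bc&\bc\end{bmatrix}\in R^{2\times2}.
$$
The plant is {\em strongly stabilizable} if such a $\bc$ can be found in $R$.
Since a nominal plant $\bp_0$ is only a model, one asks how far $\bp$ may be
from $\bp_0$ before a controller designed for $\bp_0$ fails.

El-Sakkary \cite{Sak} studied this question using distance on the Riemann
sphere. For $R=H^\infty$ and stable controllers, Partington gave an explicit
bound (\cite[Theorem~2.2]{Par92}, \cite[Theorem~4.3.4]{Par}). Sasane
\cite[Theorem~1.4]{Sas} carried this bound over to an abstract setting, as
follows. The assumptions and notation are explained in
Subsection~\ref{subsec_setup}.

\begin{proposition}[Sasane]
\label{prop_sasane}
Assume {\rm(A1)--(A4)}. Let $\bp_0,\bp\in\mS(R)$ and $\bc\in R$, with
$\bg_0:=\bp_0/(1-\bc\bp_0)\in R$. Put $k:=\|\bc\|_\infty$ and
$g:=\|\bg_0\|_\infty$. Then $\bc$ stabilizes $\bp$ whenever
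$$
\kappa(\bp,\bp_0)<\frac13\min\left\{1,\;\frac1g,\;\frac{1}{k(1+kg)}\right\}.
$$
\end{proposition}

The proof in \cite{Sas} first shows that a failure of stabilization produces a
zero of a certain Gelfand transform. It then treats four cases, according to
which coprime factors vanish at that point. These rely on a lemma of Partington
\cite[Lemma~2.1]{Par92}, which has three cases of its own and a parameter to be
chosen. We keep the first step, and replace all the rest by the single
line \eqref{eq_key}.

The ingredients are classical. The factorization \eqref{eq_factor} is standard
in the factorization approach to control \cite{Vid}. Comparing the movement of
the plant with its pointwise separation from the controller is the idea behind
Schumacher's criterion \cite{Sch} and Vinnicombe's $\nu$-metric \cite{Vin}; see
\cite{BalSas} for an abstract version of the latter. The closest later work is
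\cite[Theorem~4.5]{SasRef}, which allows unstable controllers. It concerns a
refined metric, defined using a $C^*$-algebra and an index, and its proof uses a
homotopy. The first quotient in \eqref{eq_key} is the pointwise stability margin
of \cite[Lemma~4.6]{SasRef}, and the identity \eqref{eq_squares} is a special
case of Lagrange's identity, which appears in \cite[Lemma~4.8]{SasRef}. Our
contribution is to observe that, with the factorization \eqref{eq_factor}, this
margin can be bounded at sight, and that the resulting bound is optimal in terms
of $k$ and $g$. We use none of the results just cited. The only outside fact in
the proof is that a noninvertible element of a commutative unital complex Banach
algebra has a Gelfand transform that vanishes somewhere
\cite[Theorem~11.5]{Rud}.

\subsection{Abstract set-up and main result}
\label{subsec_setup}

The standing assumptions are those of \cite{Sas}:
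\begin{itemize}
\item[(A1)] $R$ is an integral domain with identity.
\item[(A2)] $S$ is a semisimple commutative Banach algebra over $\mC$, with
identity.
\item[(A3)] $R$ is identified with a subring of $S$ having the same identity.
\item[(A4)] $R$ is {\em full} in $S$: an element of $R$ that has an inverse in
$S$ has an inverse in $R$.
\end{itemize}
Write $M(S)$ for the maximal ideal space of $S$, $\widehat{\bx}$ for the Gelfand
transform of $\bx\in S$, and
$\|\bx\|_\infty:=\max_{\varphi\in M(S)}|\widehat{\bx}(\varphi)|$.

A representation $\bp=\bn/\bd$, with $\bn,\bd\in R$ and $\bd\neq0$, is a
{\em coprime factorization} if $\bn\bx+\bd\by=1$ for some $\bx,\by\in R$. In
that case the vector $(\widehat{\bn}(\varphi),\widehat{\bd}(\varphi))\in\mC^2$
is nonzero for every $\varphi\in M(S)$. The plants admitting a coprime
factorization form the set $\mS(R)$. Given coprime factorizations
$\bp_1=\bn_1/\bd_1$ and $\bp_2=\bn_2/\bd_2$, the {\em chordal distance} is
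\begin{equation}
\label{eq_kappa}
\kappa(\bp_1,\bp_2):=\sup_{M(S)}
\frac{|\widehat{\bn}_1\widehat{\bd}_2-\widehat{\bn}_2\widehat{\bd}_1|}
{\sqrt{|\widehat{\bn}_1|^2+|\widehat{\bd}_1|^2}\,
 \sqrt{|\widehat{\bn}_2|^2+|\widehat{\bd}_2|^2}}.
\end{equation}
At each point of $M(S)$, the quotient is unchanged if either vector
$(\widehat{\bn}_j,\widehat{\bd}_j)$ is multiplied by a nonzero scalar. Two
coprime factorizations $\bn/\bd=\bn'/\bd'$ satisfy $\bn\bd'=\bn'\bd$, and so
give proportional vectors at each point. Hence any coprime factorizations may
be used in \eqref{eq_kappa}. The function $\kappa$ is a metric on $\mS(R)$
\cite[Proposition~1.3]{Sas}, although we shall not need this.

We prove the following sharper form of Proposition~\ref{prop_sasane}. Here and
in that proposition, $1/0$ is read as $+\infty$ inside the minimum.

\begin{theorem}
\label{main_theorem}
Assume {\rm(A1)--(A4)}. Let $\bp_0,\bp\in\mS(R)$ and $\bc\in R$, with
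$\bg_0:=\bp_0/(1-\bc\bp_0)\in R$. Put $k:=\|\bc\|_\infty$,
$g:=\|\bg_0\|_\infty$ and $t:=g+k(1+kg)$. Then $\bc$ stabilizes $\bp$ whenever
$$
\kappa(\bp,\bp_0)<\frac{1}{\sqrt{1+t^2}}.
$$
Moreover,
\begin{equation}
\label{eq_compare}
\frac{1}{\sqrt{1+t^2}}\geq
\frac{1}{\sqrt5}\min\left\{1,\;\frac1g,\;\frac{1}{k(1+kg)}\right\}.
\end{equation}
\end{theorem}

As $\sqrt5<3$, the theorem contains Proposition~\ref{prop_sasane}.

\section{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
Since $1+\bc\bg_0=1/(1-\bc\bp_0)\neq0$, we have
\begin{equation}
\label{eq_factor}
\bp_0=\frac{\bg_0}{1+\bc\bg_0},
\end{equation}
and this factorization is coprime because $(1+\bc\bg_0)-\bc\bg_0=1$.

Let $\bp=\bn/\bd$ be a coprime factorization, and suppose that $\bc$ does not
stabilize $\bp$. Then $\bd-\bc\bn$ is not invertible in $R$, for otherwise
$1-\bp\bc=(\bd-\bc\bn)/\bd\neq0$ and
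$$
H(\bp,\bc)=(\bd-\bc\bn)^{-1}
\begin{bmatrix}\bn&\bn\bc\\ \bn\bc&\bd\bc\end{bmatrix}\in R^{2\times2}.
$$
By (A4) it is not invertible in $S$, so its Gelfand transform vanishes at some
$\varphi\in M(S)$.

Put $a:=\widehat{\bc}(\varphi)$ and $b:=\widehat{\bg}_0(\varphi)$, so that
$|a|\leq k$ and $|b|\leq g$. The nonzero vector
$(\widehat{\bn}(\varphi),\widehat{\bd}(\varphi))$ is a multiple of $(1,a)$,
while the factorization \eqref{eq_factor} gives the vector $(b,1+ab)$.
Evaluating the quotient in \eqref{eq_kappa} at $\varphi$, we get
\begin{equation}
\label{eq_key}
\kappa(\bp,\bp_0)
\geq\frac{|(1+ab)-ab|}{\sqrt{1+|a|^2}\,\sqrt{|b|^2+|1+ab|^2}}
\geq\frac{1}{\sqrt{(1+k^2)\big(g^2+(1+kg)^2\big)}}
=\frac{1}{\sqrt{1+t^2}},
\end{equation}
where the equality is the case $h=1+kg$ of the identity
\begin{equation}
\label{eq_squares}
(1+k^2)(g^2+h^2)=(h-kg)^2+(g+kh)^2.
\end{equation}
This proves the first assertion. Finally, with $m:=\max\{1,\,g,\,k(1+kg)\}$ we
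have $1+t^2\leq m^2+(2m)^2=5m^2$, which is \eqref{eq_compare}.
\end{proof}

\section{An example}

The proof is now complete, and this section serves only to show that its bounds
cannot be improved in general. Let $R=S$ be the Wiener algebra $W^1(\mD^2)$ of
the bidisc, consisting of the power series in $z_1,z_2$ with absolutely summable
complex coefficients. Its maximal ideal space consists of the evaluations at the
points of $\overline{\mD}\times\overline{\mD}$, and (A1)--(A4) hold.

Fix any $k,g>0$, write $w:=z_1z_2$ and $t:=g+k(1+kg)$, and take
$$
\bc:=kw,\qquad \bn_0:=-gw,\qquad \bd_0:=1-kgw^2,\qquad
\bp_0:=\frac{\bn_0}{\bd_0}.
$$
Then $\bd_0-\bc\bn_0=1$. So $\bp_0\in\mS(R)$ and $\bg_0=-gw$, and we have
$\|\bc\|_\infty=k$ and $\|\bg_0\|_\infty=g$. We perturb $\bp_0$ by a rotation of
the Riemann sphere, setting
$$
\bn:=t\bn_0-i\bd_0,\qquad \bd:=t\bd_0-i\bn_0,\qquad \bp:=\frac{\bn}{\bd}.
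$$
Here $\bd\neq0$, since $\bd(0,0)=t$. The factorization is coprime, because
$t\bn+i\bd=(1+t^2)\bn_0$ and $t\bd+i\bn=(1+t^2)\bd_0$. At every point of the
closed bidisc,
$$
|\bn|^2+|\bd|^2=(1+t^2)\big(|\bn_0|^2+|\bd_0|^2\big)
\quad\text{and}\quad
|\bn\bd_0-\bn_0\bd|=|\bn_0^2-\bd_0^2|\leq|\bn_0|^2+|\bd_0|^2,
$$
and therefore $\kappa(\bp,\bp_0)\leq1/\sqrt{1+t^2}$. On the other hand, the
nonzero polynomial
$$
\bd-\bc\bn=t+iw\,(g+k-k^2gw^2)
$$
vanishes at $(z_1,z_2)=(i,1)$, where $\bn$ takes the value $-i(tg+1+kg)\neq0$.
Thus $\bp/(1-\bp\bc)=\bn/(\bd-\bc\bn)$ is not in $R$, and $\bc$ does not
stabilize $\bp$. So for no pair $k,g>0$ can the radius $1/\sqrt{1+t^2}$ in
Theorem~\ref{main_theorem} be replaced by a larger number depending only on $k$
and $g$.

For $k=g=1$, the pair $\bp_0=z_1z_2/(z_1^2z_2^2-1)$, $\bc=z_1z_2$ is the example
of \cite[Section~3]{Sas}. (There $S$ is the bidisc algebra, which has the same
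maximal ideal space and so gives the same $\kappa$.)
Proposition~\ref{prop_sasane} guarantees the radius $1/6$ for this pair, and we
now see that the exact radius is $1/\sqrt{10}$.

For $g=1$ and $k=(\sqrt5-1)/2$, we have $k(1+kg)=1$ and $t=2$. The minimum in
Proposition~\ref{prop_sasane} then equals $1$, and the plant $\bp$ above, which
$\bc$ does not stabilize, satisfies $\kappa(\bp,\bp_0)\leq1/\sqrt5$. Hence
$1/\sqrt5$ is the largest constant that can replace $1/3$ in that proposition.

\end{document}
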